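# Optimal Subsample Size for Multiplicative Regression with Arbitrary Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many weighted observations must be kept in multiplicative regression when nothing is assumed about the data. There are $n$ observations and $p$ coefficients, including an intercept. The subsample must reproduce the least product relative error criterion $\ell$, with error at most $\varepsilon(\ell+2)$, at every parameter value where $\ell\le M$. For $3\le p\le 1+\log n$, $2\le M\le n$ and $1/n\le\varepsilon\le 1/100$, we prove that the smallest size sufficient for all datasets is
$$\left\{\frac{p+\log(1/\varepsilon)}{p^2}\right\}^{(p-1)/2}(\log n)^{(p-2)/2}\{\log(M/\varepsilon)\}^{1/2},$$
up to a factor $e^{O(p)}$. A deterministic algorithm attains this size without a pilot estimate. The lower bound also applies to the number of bits in any summary of the data. For fixed $M$ and $\varepsilon$, a subsample of size $n^{o(1)}$ always suffices if and only if $p=o(\log n)$. The upper bound rests on a covering theorem for convex functions and extends to general sums of exponentials.

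**Keywords:** Coreset; Macbeath region; Minimax lower bound; Model misspecification; Multiplicative regression.

## 1 Introduction

Subsampling replaces a large dataset by a few weighted observations. In the statistical literature, the sampling probabilities are usually chosen to reduce the variance of one estimator. Examples are Ma *et al.* (2015) for least squares, Wang *et al.* (2018) for logistic regression, and Ai *et al.* (2021) for generalized linear models.

Randomized numerical linear algebra asks for a stronger guarantee: the subsample should reproduce the loss function itself, for arbitrary data. Such a subsample, or coreset, remains valid when the model is wrong or when constraints are chosen later. Small coresets exist for power losses (Cohen and Peng, 2015) and for many losses of at most quadratic growth (Jambulapati *et al.*, 2024). On the whole parameter space, they do not exist for logistic regression (Munteanu *et al.*, 2018) or for Poisson regression with the log link (Molina *et al.*, 2018). Lie and Munteanu (2024) obtained positive results for root links, and Phillips and Tai (2020) treated exponential kernels with additive error.

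Multiplicative regression describes positive responses through their relative errors (Chen *et al.*, 2010). Its least product relative error (LPRE) criterion (Chen *et al.*, 2016) grows exponentially in the residuals. Wang and Zhang (2022) derived L-optimal subsampling probabilities for this criterion, assuming a correct model and moment conditions. They closed by raising two topics: randomized linear algebra methods for multiplicative regression, and optimal subsampling under misspecification.

We settle a question basic to both, namely the optimal subsample size for arbitrary data. The best bound known to us comes from matching polynomial moments, as in Huggins *et al.* (2017) and Maalouf *et al.* (2019). It is $O\{(\log n)^p\}$ for fixed $p$, and we know of no earlier lower bound on sublevel sets of the LPRE criterion. Our results hold in the ranges given in the abstract. First, we construct much smaller subsamples. For fixed $p\ge3$, loss level and accuracy, their size is $O\{(\log n)^{(p-2)/2}\}$. Second, we prove a matching lower bound. The two bounds agree up to $e^{O(p)}$, jointly in the sample size, dimension, loss level and accuracy. Third, we show that the optimal size can be reached in one pass over the data.

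Several tools come from earlier work. The regions in our covering are versions of those of Macbeath (1952), whose overlap property goes back to Ewald *et al.* (1970). Arya *et al.* (2024) proved optimal covering bounds for such regions in convex bodies. Their result corresponds to the case $m=t$ of our Lemma 3, and we need all $m\ge t$. We count regions through a volume similar to the Funk volume studied by Faifman (2024). We bound that volume with the parametrization of Minty (1962), in the spirit of Dudley (1974). Local moment matching is a standard device for Gaussian mixtures; see Ma *et al.* (2025). The band-limited test function in the lower bound follows an idea of Narcowich and Ward (1991).

Section 2 states the problem. Section 3 gives the algorithms and the main theorems. Section 4 contains three applications, and Section 5 concludes. The proofs are in the Appendix.

## 2 Model and Notations

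The data are $(X_i,Y_i)$, $i=1,\ldots,n$, where $Y_i>0$, $X_i=(1,x_i^T)^T$, $x_i\in\mathbb R^d$ and $d=p-1$. The working model is $Y_i=\exp(\beta^TX_i)\epsilon_i$, but we treat the data as arbitrary fixed numbers. Write $\beta=(\alpha,\gamma^T)^T$, $z_i=\log Y_i$ and $e_i(\beta)=\beta^TX_i-z_i$. The LPRE criterion and its weighted version are
$$\ell(\beta)=\frac1n\sum_{i=1}^n\{2\cosh e_i(\beta)-2\},\qquad \ell_w(\beta)=\sum_{i=1}^nw_i\{2\cosh e_i(\beta)-2\}.$$

We call $w\in[0,\infty)^n$ an *$(M,\varepsilon)$-subsample* if
$$|\ell_w(\beta)-\ell(\beta)|\le\varepsilon\{\ell(\beta)+2\}\quad\text{for all }\beta\in\Theta_M=\{\beta:\ell(\beta)\le M\}.\tag{2.1}$$
Its size is the number of nonzero weights. Let $r^*(n,p,M,\varepsilon)$ be the least $r$ such that every dataset has an $(M,\varepsilon)$-subsample of size at most $r$.

The quantity $\ell+2$ is the average of $Y_i/\hat Y_i+\hat Y_i/Y_i$, where $\hat Y_i=\exp(\beta^TX_i)$. If $\min\ell\ge1/4$, then (2.1) is equivalent to a relative error bound for $\ell$ itself, up to a factor 9 in $\varepsilon$. The datasets constructed for Theorem 2 satisfy this condition.

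Some restriction on $\beta$ is necessary. If the $x_i$ are distinct points on a circle, each term dominates $\ell$ for a suitable large $\beta$, so no observation can be dropped.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. An operation is an arithmetic operation, a comparison, or an evaluation of $\exp$ or $\log$ on real numbers.

## 3 Subsample-Based Approximation Method

### 3.1 A General Subsampling Algorithm

Our assumptions concern only the ranges of the parameters.

(H.1) $2\le d\le\log n$.

(H.2) $2\le M\le n$ and $1/n\le\varepsilon\le1/100$.

Put $\lambda=\log(1/\varepsilon)$, $t=d+\lambda$, $m=3\log M+t$, $H=\log(4n)+2m$, and
$$R=(t/d^2)^{d/2}(\log n)^{(d-1)/2}\{\log(M/\varepsilon)\}^{1/2}.\tag{3.1}$$
For a convex function $F$ on $\mathbb R^d$, define the symmetric convex set
$$V(\theta)=\{v:F(\theta+v)+F(\theta-v)-2F(\theta)\le t\}.\tag{3.2}$$
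On $\theta+V(\theta)$, the function $F$ is within $t$ of an affine function. Algorithm 1 covers the relevant slopes by such regions and matches exponentially tilted moments on each.

---

**Algorithm 1** Local Moment Subsampling

The input is a set of observations with weights $a_i>0$ summing to one.

- *Normalization.* Let $d'$ be the affine dimension of the $x_i$. Change the covariates affinely so that $\|x_i\|_\infty\le2$, the last $d-d'$ coordinates vanish, and the origin and the first $d'$ unit vectors are among the $x_i$. Subtract an affine function of $x_i$ from $z_i$ so that $z_i=0$ at these $d'+1$ observations.

- *Covering.* Let $\mathbb G=(20d)^{-1}\mathbb Z^d$ and
$$Z_\pm(\gamma)=\sum_ia_ie^{\pm(\gamma^Tx_i-z_i)},\qquad F(\gamma)=\log\{Z_+(\gamma)Z_-(\gamma)\}+\frac{\|\gamma\|_\infty}{2H}.$$
Scan the points of $\mathbb G$ with $F\le m$. Accept a point as a new center unless it lies in $\gamma_j+V(\gamma_j)/8$ for an earlier center $\gamma_j$.

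- *Selection.* Put $b_{ij}^\pm=e^{\pm(\gamma_j^Tx_i-z_i)}$. Let $g_j^\pm$ be the mean of the $x_i$ under weights proportional to $a_ib_{ij}^\pm$, and let
$$G_j^\pm(x)=\max\{e^{v^T(x-g_j^\pm)}:v\in\mathbb G\cap \tfrac12V(\gamma_j)\}.$$
Impose $\sum_iw_i=1$. For every center and both signs, also impose
$$\sum_i(w_i-a_i)b_{ij}^\pm\varphi(x_i)=0,$$
where $\varphi$ ranges over $G_j^\pm$ and the monomials of degree less than $\lceil5t\rceil$. Return a solution $w\ge0$ with no more nonzero entries than there are equations.

---

The normalization uses a 2-approximate barycentric spanner of the vectors $x_i-x_1$, which can be found in $nd^{O(1)}$ operations (Awerbuch and Kleinberg, 2008). The last step is Carathéodory elimination. Start from $w=a$. While too many weights are positive, move along a null vector supported on them until one reaches zero.

**Theorem 1** *Under (H.1) and (H.2), for every dataset, Algorithm 1 with $a_i=1/n$ returns an $(M,\varepsilon)$-subsample of size at most $C^dR$. It uses at most $n(\log n)^{Cd}$ operations.*

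### 3.2 Optimal Subsample Size

The next theorem shows that this size cannot be improved by more than a factor $C^d$.

**Theorem 2** *Assume (H.1) and (H.2).*

*(i) There is a dataset for which every $w\in\mathbb R^n$ satisfying (2.1) has at least $c^dR$ nonzero entries. Hence*
$$c^dR\le r^*(n,p,M,\varepsilon)\le C^dR.\tag{3.3}$$

*(ii) Suppose a possibly randomized procedure encodes every dataset in $b$ bits. Suppose that, with probability at least $1/2$, the function decoded from these bits satisfies (2.1) in place of $\ell_w$. Then $b\ge c^dR-1$.*

For fixed $p\ge3$, (3.3) gives the following exact orders.

| Level $M$ | Accuracy $\varepsilon$ | Order of $r^*$ |
|---|---|---|
| fixed | fixed | $(\log n)^{(p-2)/2}$ |
| $n$ | fixed | $(\log n)^{(p-1)/2}$ |
| any in $[2,n]$ | $1/n$ | $(\log n)^{p-1}$ |

### 3.3 Two-Step Subsampling Algorithm

Algorithm 1 reads its input repeatedly. To avoid this, we first apply global moment matching, which requires no knowledge of $\Theta_M$.

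---

**Algorithm 2** One-Pass Strategy

*Step 1.* Read the observations in any order, giving each new one the weight $1/n$. After each arrival, apply Carathéodory elimination so as to preserve the weighted sums of all monomials in $(x,z)$ of degree less than $\lceil6H\rceil$.

*Step 2.* Apply Algorithm 1 to the retained observations and their weights, with the same $t$, $m$ and $H$.

---

**Theorem 3** *Assume (H.1) and (H.2), and let $\Theta_M$ be nonempty. Algorithm 2 reads the data once and stores at most $(C\log n/d)^p$ observations. It returns an $(M,\varepsilon)$-subsample of size at most $C^dR$ in at most $n(\log n)^{Cd}$ operations.*

## 4 Application

### 4.1 Submodels and Constrained Estimation

One subsample serves all convex constraints under which the model fits reasonably well. These include submodels and lasso constraints selected after the full data have been discarded.

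**Corollary 1** *Let $w$ be an $(M,\varepsilon)$-subsample, with $M\ge2$ and $\varepsilon\le1/100$. Let $\hat\beta$ and $\tilde\beta$ minimize $\ell$ and $\ell_w$, respectively, over the same convex set. If $\ell(\hat\beta)\le M/2$, then*
$$\frac1n\sum_{i=1}^n\{X_i^T(\tilde\beta-\hat\beta)\}^2\le\ell(\tilde\beta)-\ell(\hat\beta)\le3\varepsilon\{\ell(\hat\beta)+2\}.$$

For fixed $p$ and $M$, a single subsample of size $O\{(\log n)^{p-1}\}$ therefore reproduces all these fits with root mean square error $O(n^{-1/2})$ on the log scale.

### 4.2 Growing Dimension

**Corollary 2** *Fix $M\ge2$ and $0<\varepsilon\le1/100$, and let $p=p_n\ge3$. Then $r^*(n,p,M,\varepsilon)=n^{o(1)}$ if and only if $p=o(\log n)$. Moreover, if $0<\delta<1$ and $d\ge4\delta^{-2}\log n$, then $r^*\ge\lfloor n^{1-\delta}/200\rfloor$.*

Taking $\delta=1/\log n$ shows that a fixed fraction of the data may be needed once $d\ge4(\log n)^3$. In particular, the LPRE criterion has no assumption-free coreset of size polynomial in $p$ and $\log n$.

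### 4.3 General Sums of Exponentials

**Corollary 3** *Let $d\ge2$, $0<\varepsilon\le1/100$ and $Z(\theta)=\sum_{i=1}^na_ie^{\theta^Tx_i}$ with $a_i>0$. Let $\Theta\subset\mathbb R^d$ be compact. Suppose $|(\theta-\theta')^T(x_i-x_j)|\le L_0$ for all $\theta,\theta'\in\Theta$ and all $i,j$, where $L_0\ge t$. Then there are weights $w_i\ge0$, at most $C^d(tL_0/d^2)^{d/2}$ of them nonzero, such that $|\sum_iw_ie^{\theta^Tx_i}-Z(\theta)|\le\varepsilon Z(\theta)$ on $\Theta$.*

This bound depends neither on $n$ nor on the $a_i$. It applies to normalizing constants of discrete exponential families, and to the nonlinear part of the Poisson and gamma log-likelihoods with the log link.

## 5 Conclusion

Under (H.1) and (H.2), we have determined the worst-case subsample size for reproducing the LPRE criterion, up to a factor exponential in $p$. The lower bound concerns the criterion on a whole sublevel set; a single estimate can be reproduced from fewer observations. Our constants are large, and we make no claim about numerical performance. The exact exponent of $r^*$ when $p$ is proportional to $\log n$ remains open, as does the sharp order for $p=2$.

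## Appendix

We write $|K|$ for volume, $K^\circ$ for the polar body, and $\omega_d$ for the volume of the Euclidean unit ball. We use four known facts about a convex body $K\subset\mathbb R^d$. In (F2)–(F4), $K$ is symmetric about the origin.

(F1) $|K-K|\le4^d|K|$ (Rogers and Shephard, 1957).

(F2) $|K||K^\circ|\ge c^d\omega_d^2$ (Bourgain and Milman, 1987).

(F3) There is an invertible matrix $T_K$ such that $T_KK$ and $T_K^{-T}K^\circ$ can each be covered by $C^d$ Euclidean unit balls (Milman, 1986; Pisier, 1989, Chapter 7). Hence $|T_KK+T_K^{-T}K^\circ|\le C^d\omega_d$.

(F4) There is a set $\mathcal N\subset\partial K$ of at most $5^d$ points with $\max_{v\in\mathcal N}v^Tx\ge\frac12\max_{v\in K}v^Tx$ for all $x$. One may take a maximal $1/2$-separated subset of $\partial K$ in the norm of $K$.

We also use the Taylor bound
$$\Big|e^y-\sum_{j<k}y^j/j!\Big|\le2^{-k}e^{2|y|}.\tag{A.1}$$

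**Lemma 1** *Let $U,W\subset\mathbb R^d$ and $E\subset U\times W$ be compact. Suppose $(u-u')^T(w-w')\ge-s$ for all $(u,w),(u',w')\in E$. Then $|E|\le\omega_ds^{d/2}|TU+T^{-T}W|$ for every invertible $T$.*

**Proof.** The map $(u,w)\mapsto(Tu,T^{-T}w)$ preserves volume and the hypothesis, so we may take $T=I$. The map $(u,w)\mapsto(u,u+w)$ also preserves volume. Two points of $E$ with the same sum $u+w$ satisfy $\|u-u'\|^2\le s$. Fubini's theorem gives the bound. □

The next two lemmas use the following condition.

(C) We have $d\ge2$ and $0<t\le m\le L$. The function $F:\mathbb R^d\to[0,\infty)$ is convex, has bounded sublevel sets, and satisfies $\min F\le m$. With $\Gamma=\{F\le4m\}$ and $K=\Gamma-\Gamma$, we have $F(\theta+v)-F(\theta)\le L$ for all $\theta\in\mathbb R^d$ and $v\in K$.

Define
$$E_\theta=\{x:F(\theta')\ge F(\theta)+x^T(\theta'-\theta)-t\text{ for all }\theta'\},\qquad E=\{(\theta,x):\theta\in\Gamma,\ x\in E_\theta\}.$$

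**Lemma 2** *Under (C), $|E|\le C^d\omega_d^2\,t^{d/2}L^{(d-1)/2}m^{1/2}$.*

**Proof.** Put $\|x\|_*=\max_{v\in K}x^Tv$. For $x\in E_\theta$, $v\in K$ and every integer $k\ge1$, we have $kx^Tv-t\le kL$. Thus $\|x\|_*\le L$, and $E$ is compact. Fix $\theta_0\in\Gamma$.

The part of $E$ with $\|x\|_*\le m$ lies in $(\theta_0+K)\times mK^\circ$ and satisfies Lemma 1 with $s=2t$. Taking $T=\sqrt m\,T_K$ and using (F3), its volume is at most $C^d\omega_d^2(tm)^{d/2}$. This is within the claimed bound because $m\le L$.

By (F4), the rest of $E$ is covered by the sets
$$E(\rho,e)=\{(\theta,x)\in E:x^Te\ge\rho,\ \|x\|_*\le4\rho\},$$
where $e\in\mathcal N$ and $\rho=2^{j-1}m\le L$ with $j\ge0$. Fix $\rho$ and $e$. Since $e\in\partial K$, a linear change of coordinates as in Lemma 1 makes $e$ the first unit vector, with $|v_1|\le1$ on $K$. Write $\theta=(\theta_1,\bar\theta)$ and $x=(x_1,\bar x)$, and let $\bar K$ be the projection of $K$ onto the last $d-1$ coordinates. On $E(\rho,e)$ we have $\rho\le x_1\le4\rho$. Also $|\bar x^T\bar v|\le|x^Tv|+|x_1v_1|\le8\rho$ for $v\in K$, so $\bar x\in8\rho\bar K^\circ$.

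We now exchange the roles of $\theta_1$ and the value of $F$. Let
$$\Omega=\{(\theta,h,x):(\theta,x)\in E(\rho,e),\ F(\theta)\le h\le F(\theta)+t\},$$
so that $|\Omega|=t|E(\rho,e)|$. Any two points $(\theta,h,x)$ and $(\theta',h',x')$ of $\Omega$ satisfy
$$x^T(\theta'-\theta)-(h'-h)\le2t.\tag{A.2}$$
Set $u=(\bar\theta,h)$ and $w=(\rho/x_1)(\bar x,-1)$, and let $E'$ be the set of resulting pairs $(u,w)$. For fixed $(u,x)$, (A.2) confines $\theta_1$ to an interval of length $2t/\rho$. The map $x\mapsto w$ is injective, with Jacobian of absolute value $(\rho/x_1)^{d+1}/\rho\ge4^{-d-1}/\rho$. Therefore
$$|E(\rho,e)|\le2\cdot4^{d+1}|E'|.$$

Multiplying (A.2) by $\rho/x_1\le1$ gives $\rho(\theta_1'-\theta_1)+w^T(u'-u)\le2t$. Adding the same inequality with the two points exchanged gives $(u-u')^T(w-w')\ge-4t$. Moreover,
$$u\in(\bar\theta_0+\bar K)\times[0,5m],\qquad w\in8\rho\bar K^\circ\times[-1,0].$$
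Apply Lemma 1 with $T=\operatorname{diag}(\sqrt{8\rho}\,T_{\bar K},m^{-1/2})$. By (F3) in dimension $d-1$,
$$|E'|\le\omega_d(4t)^{d/2}\cdot C^d\omega_{d-1}(8\rho)^{(d-1)/2}\cdot6\sqrt m.$$
Now use $\omega_{d-1}\le C^d\omega_d$ and sum over $e$ and $\rho$. The sum over $\rho$ is geometric because $d\ge2$. □

**Lemma 3** *Assume (C). Let $\theta_1,\ldots,\theta_J\in\{F\le m\}$ satisfy $\theta_k\notin\theta_j+V(\theta_j)/8$ whenever $j<k$. Then*
$$J\le C^d(L/t)^{(d-1)/2}(m/t)^{1/2}.$$

**Proof.** Each $V(\theta)$ is a symmetric convex body. Fix $\theta$ and a subgradient $g$ at $\theta$, and put $f(v)=F(\theta+v)-F(\theta)-g^Tv$. Then $f\ge0$ everywhere, and $f\le t$ on $V(\theta)$.

*Nearby regions are comparable.* For $u,v\in V(\theta)/2$ we have $f(u+v)+f(u-v)-2f(u)\le2t$. The left side is convex in $v$ and vanishes at $v=0$, so $v/2\in V(\theta+u)$. Thus $V(\theta)\subset4V(\theta+u)$. If $u\in V(\theta)/8$, it follows that $-u\in V(\theta+u)/2$, and the same argument applies at $\theta+u$. Hence
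$$V(\theta)/4\subset V(\theta+u)\subset4V(\theta)\quad\text{for }u\in V(\theta)/8.\tag{A.3}$$

*A small region has a large $E_\theta$.* Let $v\in\partial V(\theta)$, so that $f(v)+f(-v)=t$. For every real $s$ we have $sf(v)\le f(sv)+t$. This follows from convexity when $s\ge1$, and from $0\le f(v)\le t$ otherwise. By the Hahn–Banach theorem for the convex function $f+t$, there is $y$ with $y^Tv=f(v)$ and $g+y\in E_\theta$. Similarly, there is $y'$ with $-y'^Tv=f(-v)$ and $g+y'\in E_\theta$. Since $(y-y')^Tv=t$, comparison of support functions gives $tV(\theta)^\circ\subset E_\theta-E_\theta$. By (F1) and (F2),
$$|E_\theta||V(\theta)|\ge c^d\omega_d^2t^d.\tag{A.4}$$

*Counting.* The sets $S_j=\theta_j+V(\theta_j)/136$ are disjoint. Indeed, if $S_j$ met $S_k$ with $j<k$, then (A.3) would give $V(\theta_k)\subset16V(\theta_j)$, and hence $\theta_k\in\theta_j+V(\theta_j)/8$. They lie in $\Gamma$, because $F(\theta_j+v)\le2F(\theta_j)+t\le3m$ for $v\in V(\theta_j)$. For $\theta\in S_j$, (A.3) gives $|V(\theta)|\le544^d|S_j|$. Thus (A.4) implies $\int_{S_j}|E_\theta|\,d\theta\ge c^d\omega_d^2t^d$. Sum over $j$ and apply Lemma 2. □

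**Lemma 4** *Let $d\ge2$, $\varepsilon\le1/100$ and $t=d+\log(1/\varepsilon)$. Let $Z(\theta)=\sum_ia_ie^{\theta^Tx_i}$ and $\tilde Z(\theta)=\sum_iw_ie^{\theta^Tx_i}$, where $a_i>0$ and $w_i\ge0$. Let $V$ be a symmetric convex body with $Z(\theta_0+v)Z(\theta_0-v)\le e^tZ(\theta_0)^2$ for $v\in V$. Put $g=\nabla\log Z(\theta_0)$ and $h_i=\max_{v\in V}v^T(x_i-g)$, and let $G$ satisfy*
$$e^{3h_i/8-0.1}\le G(x_i)\le e^{h_i/2}.\tag{A.5}$$
*Suppose $\sum_i(w_i-a_i)e^{\theta_0^Tx_i}\varphi(x_i)=0$ for $\varphi=G$ and for all polynomials $\varphi$ of degree less than $k=\lceil5t\rceil$. Then $|\tilde Z-Z|\le\varepsilon Z/2$ on $\theta_0+\frac3{16}V$.*

**Proof.** Put $P_i=a_ie^{\theta_0^Tx_i}/Z(\theta_0)$ and $\tilde P_i=w_ie^{\theta_0^Tx_i}/Z(\theta_0)$. Jensen's inequality, applied to $\pm v$, and the hypothesis on $V$ give
$$1\le\sum_iP_ie^{v^T(x_i-g)}\le e^t\quad\text{for }v\in V.$$
By (F4) and (A.5), $\sum_i\tilde P_iG(x_i)=\sum_iP_iG(x_i)\le5^de^t$.

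Let $v\in\frac3{16}V$ and $y_i=v^T(x_i-g)$. Then $e^{2|y_i|}\le e^{0.1}G(x_i)$. The polynomial terms cancel, so (A.1) gives
$$\left|\frac{\tilde Z(\theta_0+v)}{Z(\theta_0+v)}-1\right|\le\Big|\sum_i(\tilde P_i-P_i)e^{y_i}\Big|\le2^{1-k}e^{0.1}5^de^t\le\varepsilon/2.\qquad\square$$

**Proof of Theorem 1.** Write $Q_a=\sum_i2a_i\cosh e_i$. We treat any input weights with the property that
$$Q_a(\beta)\le2e^{2m}\quad\text{implies}\quad|e_i(\beta)|\le H\text{ for every input observation.}\tag{A.6}$$
We show that the output has size at most $C^dR$ and satisfies
$$|Q_w-Q_a|\le\varepsilon Q_a/2\quad\text{on }\{Q_a\le M+3\}.\tag{A.7}$$
Uniform weights satisfy (A.6), since $e^{|e_i|}\le nQ_a$. As $\sum_iw_i=1$, (A.7) then implies (2.1). The normalization does not change the set of residual vectors, so we work in the new coordinates.

*Size.* We have $Q_a(\beta)=e^\alpha Z_+(\gamma)+e^{-\alpha}Z_-(\gamma)$, whose minimum over $\alpha$ is $2\{Z_+(\gamma)Z_-(\gamma)\}^{1/2}$. The Cauchy–Schwarz inequality gives $Z_+Z_-\ge1$. Hence $F$ is nonnegative, convex, and has bounded sublevel sets.

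If $F(\gamma)\le4m$, some $\alpha$ gives $Q_a\le2e^{2m}$. By (A.6), every $v\in\Gamma-\Gamma$ therefore satisfies $|v^T(x_i-x_j)|\le4H$. It also satisfies $\|v\|_\infty/(2H)\le8m$. For all $\theta$ and $v$,
$$F(\theta+v)-F(\theta)\le\max_{i,j}v^T(x_i-x_j)+\|v\|_\infty/(2H).\tag{A.8}$$
Thus, if there is any center, (C) holds with $L=4H+8m\le C\log n$. Each center contributes at most $2\{(6et/d)^d+1\}$ equations. By Lemma 3, the total number of equations is at most
$$C^d(t/d)^d(L/t)^{(d-1)/2}(m/t)^{1/2}.$$
This is at most $C^dR$, because $m\le(d+3)\log(M/\varepsilon)$.

*Accuracy.* Rounding to $\mathbb G$ makes an error $u$ with $\|u\|_\infty\le1/(40d)$. By (A.8), a shift by $u$ changes $F$ by at most $1/8$. Since $t\ge4$, we have $u\in V(\theta)/16$ for every $\theta$.

Let $Q_a(\beta)\le M+3$. We may set the last $d-d'$ coordinates of $\gamma$ to zero. The residuals at the $d'+1$ normalizing observations are at most $H$ in absolute value, so $\|\gamma\|_\infty\le2H$. Therefore
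$$F(\gamma)\le2\log\{(M+3)/2\}+1\le3\log M+1.$$
The grid point nearest to $\gamma$ has $F\le m$ and was scanned. Hence $\gamma\in\gamma_j+\frac3{16}V(\gamma_j)$ for some center.

Apply Lemma 4 at $\gamma_j$ to each of $Z_+$ and $Z_-$, with points $\pm x_i$ and weights $a_ie^{\mp z_i}$ and $w_ie^{\mp z_i}$. The hypothesis on $V=V(\gamma_j)$ holds because $\log Z_+$, $\log Z_-$ and the norm are all convex. The upper bound in (A.5) is immediate. For the lower bound, a point of $\frac38V$ rounds to a grid point in $\frac7{16}V$, and the exponent changes by at most $4d/(40d)=0.1$. Both sums are thus preserved with relative error $\varepsilon/2$, which proves (A.7).

*Cost.* All scanned points and all sets $V(\gamma_j)$ lie in $\{\|v\|_\infty\le3Hm\}$. This cube contains at most $(\log n)^{Cd}$ grid points. There are at most $n$ eliminations, each with cost polynomial in the number of equations. The bound on operations follows. □

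The lower bound uses many identical covariate values together with a few exceptional observations. We call an observation *regular* if $x=0$ and $z=\pm1/2$. For an exceptional observation $l$, put $q_l(\beta)=(2/n)\cosh e_l(\beta)$.

**Lemma 5** *Assume (H.1), (H.2) and $n\ge10^6$. There are $N$ exceptional observations, with $c^dR\le N\le n^{0.035}$, and a set $\mathcal T$ of parameters with zero intercept, such that $\bar Q=2.3+\sum_lq_l$ has the following properties.*

*(a) $\bar Q\le M+2$ on $\mathcal T$.*

*(b) If $c_0,\ldots,c_N$ are real and $c_*=\max_{l\ge1}|c_l|\ge1$, then $|c_0+\sum_{l\ge1}c_lq_l(\beta)|>2\varepsilon\bar Q(\beta)$ for some $\beta\in\mathcal T$.*

**Proof.** *Construction.* Put $\eta=1/200$ and choose $\mu,s,h,\Delta$ as follows.

| Case | $\mu$ | $s$ | $h$ | $\Delta$ |
|---|---|---|---|---|
| I: $\lambda<1600d$ | $\eta\log M$ | $0$ | $0$ | $10\sqrt d$ |
| II: $\lambda\ge1600d$ | $\eta\log(M/\varepsilon)$ | $\sqrt{\eta\lambda}/2$ | $6\eta\lambda$ | $160d/s$ |

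Take a grid of spacing $\Delta$ in $[\sqrt\mu,2\sqrt\mu]$, starting at the left endpoint. Take also a maximal $\Delta$-separated subset of the ball of radius $\sqrt{\eta\log n}$ about the origin in $\mathbb R^{d-1}$. Denote the points of their product by $y_l=(u_l,\xi_l)$, $l=1,\ldots,N$. Volume comparison gives
$$N\ge\sqrt\mu\,(\eta\log n)^{(d-1)/2}\Delta^{-d}\ge c^dR.$$
In Case I, the last step uses $t\le1601d$ and $\log(M/\varepsilon)\le Cd\log M$. In Case II, it uses $t\le2\lambda$.

Put $r_{kl}=\|y_l-y_k\|$. For every $k$ and $r>0$,
$$\#\{l:r_{kl}\le r\}\le(1+2r/\Delta)^d.\tag{A.9}$$
Since $r_{kl}^2\le6\eta\log n$ and $\Delta\ge10d/\sqrt{\log n}$, this gives $N\le n^{0.035}$.

Let $\sigma_l=u_l/\sqrt\mu\in[1,2]$, and define the exceptional observations by
$$x_l=(u_l,\sigma_l\xi_l),\qquad z_l=\Phi_l+h-\log n,\qquad\Phi_l=(u_l^2+\sigma_l\|\xi_l\|^2)/2.$$
The set $\mathcal T$ consists of the slope $\gamma_0=(-\log n/(2\sqrt\mu),0)$ and the slopes
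$$\gamma_k(v)=\left(u_k+v_1-\frac{\|\xi_k\|^2/2+\bar v^T\xi_k}{\sqrt\mu},\ \xi_k+\bar v\right),$$
where $1\le k\le N$, $v=(v_1,\bar v)$ and $\|v\|\le s$. Expanding the squares gives
$$\gamma_k(v)^Tx_l-\Phi_l=\kappa-D_{kl}+v^T\tau_{kl},\tag{A.10}$$
where $\kappa=u_k^2/2+v_1u_k$ and
$$D_{kl}=\tfrac12\{(u_l-u_k)^2+\sigma_l\|\xi_l-\xi_k\|^2\},\qquad\tau_{kl}=(u_l-u_k,\ \sigma_l(\xi_l-\xi_k)).$$
We have $r_{kl}^2/2\le D_{kl}\le r_{kl}^2$ and $r_{kl}\le\|\tau_{kl}\|\le2r_{kl}$. Since $s\le\sqrt\mu/2$, also $0\le\kappa\le4\mu$.

*Proof of (a).* At zero intercept,
$$q_l=e^{\gamma^Tx_l-\Phi_l-h}+n^{-2}e^{-\gamma^Tx_l+\Phi_l+h}.\tag{A.11}$$
Put $\delta_n=n^{-1/3}\le1/100$. We have $0\le\Phi_l+h\le11\eta\log n$. Hence, at $\gamma_0$,
$$\sum_lq_l\le N(n^{-1/2}+n^{-1+11\eta})\le\delta_n.$$
At $\gamma_k(v)$, the exponent in the second term of (A.11) is at most $2r_{kl}^2+s^2+h\le0.1\log n$. These second terms therefore sum to at most $\delta_n$. The first terms sum to at most $e^{\kappa-h}S$, where
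$$S=\max_k\max_{\|v\|\le s}\sum_le^{-D_{kl}+v^T\tau_{kl}}.$$

In Case I, (A.9) gives $S\le1+\sum_{j\ge1}(2j+3)^de^{-50dj^2}\le1.01$. In Case II we have $s\ge2$, and (A.9) bounds the number of $l$ with $r_{kl}\le js$ by $e^{js^2/80}$. Using $2sr\le4s^2+r^2/4$,
$$S\le e^{4s^2}\sum_{j\ge1}e^{js^2/80-(j-1)^2s^2/4}\le e^{5s^2}.$$
In both cases $e^{\kappa-h}S\le1.01M^{1/50}$. Thus $\bar Q\le2.31+1.01M^{1/50}\le M+2$.

*Proof of (b).* Suppose the conclusion fails. Evaluation at $\gamma_0$ gives $|c_0|\le c_*(5\varepsilon+\delta_n)$. Choose $k\ge1$ with $|c_k|=c_*$, and define the entire function
$$\Psi(v)=\sum_{l\ge1}c_le^{-D_{kl}+v^T\tau_{kl}}.$$
Evaluation at $\gamma_k(v)$, together with (A.10) and $\kappa\ge0$, gives
$$|\Psi(v)|\le c_*\{2\varepsilon S+e^h(10\varepsilon+2\delta_n)\}\quad\text{for real }v\text{ with }\|v\|\le s.\tag{A.12}$$
In Case I, the right side is less than $0.15c_*$. But $|\Psi(0)|\ge c_*(2-S)\ge0.99c_*$, a contradiction.

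In Case II, $\delta_n\le\varepsilon^{1/3}$ and $\lambda\ge3200$. The right side of (A.12) is then at most $14c_*e^{-\lambda/3+6\eta\lambda}\le c_*e^{-\lambda/4}$. For a real unit vector $\nu$, the function $\zeta\mapsto\Psi(\zeta s\nu)$ is thus bounded by $c_*e^{-\lambda/4}$ on $[-1,1]$. It is bounded by $c_*e^{5s^2}$ on the unit disc. In the upper half-disc, the harmonic measure of the diameter at $\mathrm iy$ is $1-(4/\pi)\arctan y$, which exceeds $1/2$ for $0<y\le1/4$. The maximum principle for the logarithm of the modulus yields
$$|\Psi(\mathrm i\omega)|\le c_*e^{-\lambda/8+5s^2/2}\le c_*/4\quad\text{for real }\omega\text{ with }\|\omega\|\le s/4.\tag{A.13}$$

Let $\omega=(s/16)(U_1+\cdots+U_4)$, with the $U_j$ independent and uniform on the unit ball. At an argument of length $r$, the characteristic function of $U_1$ equals $\Gamma(d/2+1)(2/r)^{d/2}J_{d/2}(r)$, where $\Gamma(\cdot)$ and $J_{d/2}$ are the gamma and Bessel functions. Since $|J_{d/2}|\le1$ and $d\ge2$, its modulus is at most $(d/r)^{d/2}$. Consequently,
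$$|\mathbb Ee^{\mathrm i\omega^T\tau_{kl}}|\le\{\Delta/(10r_{kl})\}^{2d}\quad\text{for }l\ne k.$$
Grouping the points by $j\Delta\le r_{kl}<(j+1)\Delta$ and using (A.9),
$$|\mathbb E\Psi(\mathrm i\omega)|\ge c_*\Big\{1-\sum_{j\ge1}(5j)^d(10j)^{-2d}\Big\}\ge0.99c_*.$$
This contradicts (A.13). □

**Proof of Theorem 2.** For $n<10^6$, a small enough $c$ gives $c^dR\le1$, and a dataset of regular observations proves the claims. Let $n\ge10^6$.

For $I\subset\{1,\ldots,N\}$, form a dataset from the exceptional observations in $I$ and $n-|I|$ regular observations with alternating signs. Denote its criterion by $\ell^I$. Pairing the regular observations shows that $\min\ell^I\ge1/4$. On $\mathcal T$, each regular observation has the constant value $2\cosh e_i=2\cosh(1/2)<2.3$. Thus $\ell^I+2\le\bar Q$ there, and Lemma 5(a) gives $\mathcal T\subset\Theta_M$.

(i) Take $I=\{1,\ldots,N\}$. On $\mathcal T$ we have $\ell_w-\ell^I=c_0+\sum_lc_lq_l$, with a constant $c_0$ and $c_l=nw_l-1$. If any exceptional observation has weight zero, then $c_*\ge1$, and Lemma 5(b) contradicts (2.1). All $N$ exceptional observations must therefore be kept.

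(ii) Suppose one function satisfies (2.1) for two distinct sets $I$ and $I'$. Then $|\ell^I-\ell^{I'}|\le2\varepsilon\bar Q$ on $\mathcal T$, again contradicting Lemma 5(b). By averaging, some value of the procedure's random seed succeeds on at least $2^{N-1}$ of the datasets. Their encodings are distinct, so $b\ge N-1$. □

**Proof of Theorem 3.** Step 1 stores at most $\binom{\lceil6H\rceil+p}{p}+1\le(C\log n/d)^p$ observations. Each arrival costs a polynomial in this number. Let $a$ denote the resulting weights, and put $Q=\ell+2$.

If $Q(\beta)\le4e^{2m}$, then all $n$ residuals are at most $H$ in absolute value. The matched moments and (A.1) give
$$|Q_a(\beta)-Q(\beta)|\le4\cdot2^{-6H}e^{2H}\le\varepsilon/4.\tag{A.14}$$
To verify (A.6), suppose $Q_a(\beta)\le2e^{2m}$, and join $\beta$ to a point of $\Theta_M$. By convexity, $Q_a\le2e^{2m}$ on this segment. By (A.14), the segment has no point with $Q=4e^{2m}$. Hence $Q(\beta)<4e^{2m}$, and the residuals are bounded by $H$.

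The proof of Theorem 1 now gives the size, the cost and (A.7). On $\Theta_M$, (A.7) and (A.14) yield $|Q_w-Q|\le\varepsilon(Q+\varepsilon/4)/2+\varepsilon/4\le\varepsilon Q$, since $Q\ge2$. □

**Proof of Corollary 1.** On the segment from $\hat\beta$ to $\tilde\beta$, convexity gives $\ell_w\le\ell_w(\hat\beta)$. Every point of the segment that lies in $\Theta_M$ therefore satisfies
$$\ell+2\le\frac{1+\varepsilon}{1-\varepsilon}\{\ell(\hat\beta)+2\}<M+2.$$
By continuity, the segment stays in $\Theta_M$, which proves the second inequality. The first follows from $\nabla^2\ell\succeq(2/n)\sum_iX_iX_i^T$ and the optimality of $\hat\beta$. □

**Proof of Corollary 2.** If $p=o(\log n)$, Theorem 1 gives $\log r^*\le(d/2)\log(\log n/d)+O(d)=o(\log n)$. Conversely, $r^*$ is nondecreasing in $p$, because zero covariates may be appended. If $p/\log n$ stays away from zero along a subsequence, apply Theorem 2 with $d=\lfloor b\log n\rfloor$ for a small fixed $b>0$. This gives $r^*\ge(c/\sqrt b)^d(\log n)^{-1/2}$, which exceeds a positive power of $n$.

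For the last claim, let $N=\lfloor n^{1-\delta}/200\rfloor\ge1$. Hoeffding's inequality and a union bound give $x_1,\ldots,x_N\in\{\pm d^{-1/2}\}^d$ with $|x_k^Tx_l|\le\delta$ for $k\ne l$. Give these observations $z_l=0$, and add $n-N$ regular ones.

At $\beta_k=(0,x_k^T\log n)^T$ we have $1\le q_k\le1.01$ and $\sum_{l\ne k}q_l\le0.01$. At $\beta=0$ we have $\sum_lq_l\le0.01$. At all these parameters $\ell\le2$. Suppose one of the $N$ observations is omitted, and choose $k$ to maximize $|nw_k-1|$ over $k\le N$. Then $\ell_w-\ell$ differs by at least $0.98$ between $\beta_k$ and $0$. But (2.1) allows a difference of at most $8\varepsilon$. □

**Proof of Corollary 3.** Choose a symmetric convex body $K_0\supset\Theta-\Theta$ on which $|v^T(x_i-x_j)|\le2L_0$. Fix $\theta_0\in\Theta$ and put
$$F(\theta)=\log\frac{Z(\theta)}{Z(\theta_0)}-(\theta-\theta_0)^T\nabla\log Z(\theta_0)+L_0\|\theta-\theta_0\|_{K_0}.$$
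This function is nonnegative and $3L_0$-Lipschitz in the norm of $K_0$. Thus $\Theta\subset\{F\le3L_0\}$ and $\{F\le12L_0\}\subset\theta_0+12K_0$. Condition (C) holds with $m=3L_0$ and $L=72L_0$.

Select uncovered points of $\Theta$ one at a time. By Lemma 3, this covers $\Theta$ with at most $C^d(L_0/t)^{d/2}$ sets $\theta_j+V(\theta_j)/8$. On each, impose the equations of Lemma 4 with $G(x_i)=e^{h_i/2}$, and also impose $\sum_iw_i=\sum_ia_i$. Carathéodory elimination gives the stated size. □

## References

Ai, M., Yu, J., Zhang, H., and Wang, H. (2021). Optimal subsampling algorithms for big data regressions. *Statistica Sinica* **31**, 749–772.

Arya, S., da Fonseca, G. D., and Mount, D. M. (2024). Economical convex coverings and applications. *SIAM Journal on Computing* **53**, 1002–1038.

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences* **74**, 97–114.

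Bourgain, J. and Milman, V. D. (1987). New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. *Inventiones Mathematicae* **88**, 319–340.

Chen, K., Guo, S., Lin, Y., and Ying, Z. (2010). Least absolute relative error estimation. *Journal of the American Statistical Association* **105**, 1104–1112.

Chen, K., Lin, Y., Wang, Z., and Ying, Z. (2016). Least product relative error estimation. *Journal of Multivariate Analysis* **144**, 91–98.

Cohen, M. B. and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. In *ACM Symposium on Theory of Computing*.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* **10**, 227–236.

Ewald, G., Larman, D. G., and Rogers, C. A. (1970). The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika* **17**, 1–20.

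Faifman, D. (2024). A Funk perspective on volume, projective invariants, and inequalities. *Journal of Differential Geometry* **127**.

Huggins, J. H., Adams, R. P., and Broderick, T. (2017). PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. In *Advances in Neural Information Processing Systems*.

Jambulapati, A., Lee, J. R., Liu, Y. P., and Sidford, A. (2024). Sparsifying generalized linear models. In *ACM Symposium on Theory of Computing*. arXiv:2311.18145.

Lie, H. C. and Munteanu, A. (2024). Data subsampling for Poisson regression with $p$th-root-link. arXiv:2410.22872.

Ma, P., Mahoney, M. W., and Yu, B. (2015). A statistical perspective on algorithmic leveraging. *Journal of Machine Learning Research* **16**, 861–911.

Ma, Y., Wu, Y., and Yang, P. (2025). On the best approximation by finite Gaussian mixtures. *IEEE Transactions on Information Theory* **71**.

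Maalouf, A., Jubran, I., and Feldman, D. (2019). Fast and accurate least-mean-squares solvers. In *Advances in Neural Information Processing Systems*.

Macbeath, A. M. (1952). A theorem on non-homogeneous lattices. *Annals of Mathematics* **56**, 269–293.

Milman, V. D. (1986). Inégalité de Brunn–Minkowski inverse et applications à la théorie locale des espaces normés. *Comptes Rendus de l'Académie des Sciences, Série I* **302**, 25–28.

Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal* **29**, 341–346.

Molina, A., Munteanu, A., and Kersting, K. (2018). Core dependency networks. In *AAAI Conference on Artificial Intelligence*.

Munteanu, A., Schwiegelshohn, C., Sohler, C., and Woodruff, D. P. (2018). On coresets for logistic regression. arXiv:1805.08571.

Narcowich, F. J. and Ward, J. D. (1991). Norms of inverses and condition numbers for matrices associated with scattered data. *Journal of Approximation Theory* **64**, 69–94.

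Phillips, J. M. and Tai, W. M. (2020). Near-optimal coresets of kernel density estimates. *Discrete and Computational Geometry* **63**, 867–887.

Pisier, G. (1989). *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press.

Rogers, C. A. and Shephard, G. C. (1957). The difference body of a convex body. *Archiv der Mathematik* **8**, 220–233.

Wang, H., Zhu, R., and Ma, P. (2018). Optimal subsampling for large sample logistic regression. *Journal of the American Statistical Association* **113**, 829–844.

Wang, T. and Zhang, H. (2022). Optimal subsampling for multiplicative regression with massive data. *Statistica Neerlandica* **76**, 418–449.
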